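# Multiway Cuts and the Memory of the Cluster Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The *gap* of a clustering is the excess of its multiway normalized cut over the spectral lower bound. We show that the gap controls how far a random walk, seen only through its cluster labels, is from a Markov chain. For a positive semidefinite similarity matrix, the whole sequence of labels over $T$ steps is within $O(KT\cdot gap)$ of the aggregated chain in total variation. No eigengap, mixing or balance assumption is needed, and the number of points does not appear. In continuous time the result holds for every similarity matrix. We determine the worst-case error per step, up to absolute constants, as a function of the gap, the number of clusters $K$, the relative eigengap and the frequency of label changes.

## 1 Introduction

Meilă and Xu [13] judge a clustering by its gap. They interpret the gap geometrically, as a measure of coherence, and find experimentally that normalized versions of it select the number of clusters well. A zero gap also has a dynamical meaning: the cluster labels visited by the random walk then form a Markov chain. We ask what remains of this when the gap is small but positive. *How long must one watch the labels before some test can tell them from a Markov chain?*

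The usual tools do not settle the question. Spectral estimates compare the two processes at a pair of times, whereas a test may use the whole trajectory. Step-by-step comparisons do cover trajectories, but they require all points of a cluster to have nearly the same exit probabilities. This already fails for two cliques joined by an edge.

We give three results. First, no test succeeds with much fewer than $1/(K\cdot gap)$ observations, and the factor $K$ disappears when the relative eigengap is constant. Second, the underlying bound on the error per step is sharp in all its parameters, including the factor $K$. Third, a converse holds when there is an eigengap. As a consequence, two of the selection criteria of [13] become bounds on the error of the aggregated chain.

## 2 The label process – notation and previous results

Let $S$ be a symmetric nonnegative matrix indexed by a set $V$ of $n$ points, with row sums $D_i>0$. Put $P_{ij}=S_{ij}/D_i$, $\pi_i=D_i/\sum_jD_j$ and $L=I-P$. For functions on $V$ we use the inner product $\langle f,f'\rangle=\sum_i\pi_if_if'_i$ and its norm $\|f\|$. Products of functions are pointwise.

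The matrix $P$ is self-adjoint, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and we write $\mu_k=1-\lambda_k$. The matrix $S$ is positive semidefinite (PSD) exactly when $\lambda_n\ge0$. This is the case for Gaussian similarities, for lazy walks, and for every reversible continuous-time chain sampled at a fixed lag.

**The gap** Let $\Delta=\{C_1,\dots,C_K\}$ be a clustering with $2\le K<n$. Write $1_a$ for the indicator of $C_a$ and $\hat\pi_a$ for its stationary probability. Define the aggregated transition matrix and its exit probabilities by

$$\hat P_{ab}=\langle 1_a,P1_b\rangle/\hat\pi_a,\qquad \hat q_a=1-\hat P_{aa}.$$

Following [13], let

$$MNCut(\Delta)=\sum_a\hat q_a,\qquad l(K)=\sum_{k\le K}\mu_k,\qquad \gamma=gap(\Delta)=MNCut(\Delta)-l(K)\ge0 .$$

We also use the eigengap, the relative eigengap and the frequency of label changes:

$$eig(K)=\mu_{K+1}-\mu_K,\qquad g=eig(K)/\mu_{K+1},\qquad J=\sum_a\hat\pi_a\hat q_a .$$

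If $\mu_{K+1}=0$ we set $g=0$.

**The memory of a clustering** Let $X_0,X_1,\dots$ be the walk with transition matrix $P$ started from $\pi$, and let $Y_t$ be the label of the cluster containing $X_t$. Let $Z$ be the Markov chain with transition matrix $\hat P$ started from $\hat\pi$. We denote by $d(T)$ the total variation distance between $(Y_0,\dots,Y_T)$ and $(Z_0,\dots,Z_T)$, that is, the largest difference between the probabilities they give to an event. The *memory* of $\Delta$ is the largest error per step,

$$mem(\Delta)=\sup_{T\ge1}d(T)/T .$$

**Residuals** Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cluster. A function $w$ is *centered* if $\Pi w=0$. The *residuals* are the centered functions

$$r_b=P1_b-\Pi P1_b,\qquad\text{so that}\quad P1_b=\hat P_{ab}+r_b\ \text{ on }C_a .$$

The process $Y$ is Markov if and only if all residuals vanish [3]. The link between this condition and piecewise constant eigenvectors is due to [12]. A step-by-step comparison (see lemma 2) gives the *first-order bound*

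$$mem(\Delta)\le\tfrac12\sum_b\langle1,|r_b|\rangle\le2J. \tag{1}$$

**Error bounds for aggregated chains** In molecular dynamics $Z$ is called a Markov state model. The trace of $\hat P$, which equals $\sum_{k\le K}\lambda_k-\gamma$, is a standard score for such models [8, 11].

Several error bounds are known for transition probabilities or for the distribution at one time. Sarich, Noé and Schütte [15] use the projection errors of the leading eigenvectors together with the remaining spectrum. Fornace and Lindsey [5] need no eigengap and use an approximation error of the inverse Laplacian. Hilder and Sharma [7] assume log-Sobolev inequalities inside the clusters. The bounds of Michel and Siegle [14] are first order in a one-step residual, like (1).

For trajectories, Geiger et al. [6] bound the relative entropy rate between $Y$ and $Z$ by the conditional mutual information of $X_0$ and $Y_1$ given $Y_0$. This is again a one-step quantity. Other trajectory results draw their strength from fast internal mixing. They include the exponential approximation of a single exit time [1], limit theorems for metastable chains [2], and pathwise estimates for diffusions [10]. We know of no earlier bound on $d(T)$ that is linear in the gap.

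### 2.1 Four useful lemmas

These lemmas are proved in Appendix A. The first contains all that the main theorem needs to know about the gap. Let $\hat\mu$ be the largest eigenvalue of $I-\hat P$, and put $\theta=\max\{\hat\mu,\mu_{K+1}\}$.

**Lemma 1 (What the gap controls)**

*(a) $\hat q_a\le\hat\mu\le\mu_K+\gamma$ for every $a$.*

*(b) $\langle w,Lw\rangle\ge(\theta-\gamma)\|w\|^2$ for every centered $w$.*

*(c) There are $\gamma_b\ge0$ with $\sum_b\gamma_b\le\gamma$ such that $\langle r_b,w\rangle^2\le\hat\pi_b\gamma_b\langle w,Lw\rangle$ for every centered $w$.*

A *prediction of horizon $t$* is a function of the form

$$u_i=E[F(Y_0,\dots,Y_t)\mid X_0=i],\qquad 0\le F\le1 .$$

Let $W_t$ be the set of functions $u-\Pi u$ for such $u$, and let $W=\bigcup_tW_t$. Then $W_0=\{0\}$, and $|w|\le1$ for all $w\in W$.

**Lemma 2 (Memory and predictions)** $\ mem(\Delta)\le\sum_b\sup_{w\in W}\langle r_b,w\rangle$.

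**Lemma 3 (Smoothing)** *Let $A$ be self-adjoint with spectrum in $[0,1]$, and let $v=\sum_{s=0}^{t-1}A^sh_s$. Then*

$$\langle v,(I-A)v\rangle\le\sum_{s=0}^{t-1}\|A^{\lfloor s/2\rfloor}h_s\|^2 .$$

The last lemma rests on the fact that a PSD chain on $K$ states waits at most $2K$ steps on average before it stays in place for a step. It is the source of the factor $K$.

**Lemma 4 (Cluster weights)** *Let $R$ be a $K\times K$ stochastic matrix, reversible with respect to $\hat\pi$ and with nonnegative eigenvalues. There are $\xi_1,\dots,\xi_K\in[2K,4K]$ such that*

$$\sum_{b\ne a}R_{ab}\xi_b\le\Big(1-\frac1{4K}\Big)\xi_a\quad\text{for all }a .$$

## 3 The gap bounds the memory

**Theorem 5 (Approximate lumpability)** *Let $S$ be PSD, let $\Delta$ be any clustering, and put $M=\min\{4K,1/g\}$. Then*

$$mem(\Delta)\le\min\big\{\,2\sqrt{J\gamma},\ \ 1800\,M\gamma\,\big\}. \tag{2}$$

The proof is in Appendix B. By lemmas 1 and 2, it is enough to show that all centered predictions have small energy $\langle w,Lw\rangle$, whatever their horizon. A short argument bounds the energy by $4J$ and gives the first term.

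The second term comes from an energy bound of order $M^2\gamma$. The residuals are then used twice: once when the labels acquire information about the position inside a cluster, and once when that information affects a later label. This is the pattern of Zwanzig's memory kernel [16], obtained here for all events of the trajectory at once.

**Corollary 6 (Continuous time)** *Let $S$ be any similarity matrix. Let $X$ and $Z$ be the stationary continuous-time chains with generators $P-I$ and $\hat P-I$. The total variation distance between the paths $(Y_t)_{0\le t\le T}$ and $(Z_t)_{0\le t\le T}$ is at most $T$ times the right side of (2).*

Let us compare (2) with (1) on two cliques joined by an edge. Take two all-ones blocks of size $m\ge2$, choose one point in each, and add 1 to the four entries indexed by these two points. The matrix is PSD of rank 3, and

$$J=\frac1{m^2+2},\qquad \mu_2=\frac2{m^2+2m},\qquad \gamma=2J-\mu_2\sim\frac4{m^3}.$$

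The middle expression in (1) is asymptotic to $2J$, so (1) is void by the time one label change is expected. Theorem 5 shows that the labels remain close to Markov through any $o(m)$ expected changes.

In discrete time the PSD assumption cannot simply be dropped. Consider the path on four points with edge weights $1,p,1$, cut in the middle. Here $J=p/(2+p)$ and $\mu_2=p/(1+p)$, so $\gamma\sim p^2/2$ as $p\to0$. Consecutive changes of $Y$ are always an odd number of steps apart. The chain $Z$ breaks this rule within $\lceil1/p\rceil$ steps with probability bounded away from zero. Hence $mem(\Delta)$ is of order $p$, which exceeds both terms of (2).

## 4 The bound is sharp

**The worst case** In view of (1), the range of interest is $\gamma\lesssim J$. Throughout this range, (2) can be improved only in its constants.

**Theorem 7 (Sharpness)** *Let $K\ge4$ be even, and let $0<\epsilon\le1/100$, $0<p\le1$ and $0\le h\le1$. There are a PSD similarity matrix on $2K$ points and a clustering into $K$ clusters of equal volume such that*

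$$\epsilon/2\le J\le2\epsilon,\qquad \epsilon p^2/5\le\gamma\le\epsilon p^2/2,\qquad h/2\le g\le2h,$$

*and*

$$mem(\Delta)\ge4\cdot10^{-5}\,\min\{\sqrt{J\gamma},\,M\gamma\}.$$

In the construction, each cluster hides one bit, and an ordinary label change flips it. A rare transition reveals the bit. An observer can then track it by counting label changes, and so predict when the next rare transition is possible. With $h=0$ and $p=1/K$, the memory is of order $K\gamma$.

**A converse** A lumpable clustering whose piecewise constant eigenvectors are not the leading ones has a positive gap and no memory. A lower bound for individual matrices therefore needs an assumption, and the following one suffices. Write $\hat\pi_{\min}=\min_a\hat\pi_a$.

**Theorem 8 (The gap forces memory)** *If $S$ is PSD, $eig(K)>0$ and $\gamma\le eig(K)/2$, then*

$$\frac{\hat\pi_{\min}\,g^2}{44}\,\gamma\ \le\ mem(\Delta)\ \le\ \frac{1800}{g}\,\gamma .$$

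Under these hypotheses, if $g$ and $\hat\pi_{\min}$ are bounded below, the gap and the memory agree up to constant factors. Both theorems are proved in Appendix C.

## 5 Memory and the choice of $K$

Two of the criteria proposed in [13] for choosing $K$ are $gap/eig$ and $gap/l$, and the second performed best in the experiments there. Each bounds the error of the aggregated chain in a natural unit of time. We may count time in relaxation times $1/\mu_{K+1}$ of the first discarded eigenvector, or in expected label changes.

**Corollary 9** *Let $S$ be PSD. Whenever the denominators are nonzero,*

$$\frac{d(T)}{T\mu_{K+1}}\le1800\,\frac{gap(\Delta)}{eig(K)},\qquad\quad \frac{d(T)}{TJ}\le\min\{2\sqrt x,\ 1800Mx\}\quad\text{with }\ x=\frac1{\hat\pi_{\min}}\cdot\frac{gap(\Delta)}{l(K)} .$$

The first inequality is theorem 5 with $M\le1/g$. The second follows from theorem 5 and $J\ge\hat\pi_{\min}MNCut(\Delta)\ge\hat\pi_{\min}l(K)$.

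For a fixed number of clusters of comparable volume, a small value of $gap/l$ thus certifies that the labels are nearly Markov over many transitions. This holds even when the eigengap is zero and the cut is large.

## 6 Discussion

The gap is computed from $K$ eigenvalues and $K$ cut values, yet it controls the probability of every event of the label sequence. For Markov state models of finite reversible chains, this means that the shortfall of the trace score bounds the error in all path statistics on a given time interval. These include the distributions of exit times, occupation times and the order of visits.

The results concern stationary reversible walks. Sharpness is proved for the error per step, $\sup_Td(T)/T$, and not for each $T$ separately. We have not optimized the constant 1800, so the term $2\sqrt{J\gamma}$ will usually be the better one numerically. Finally, corollary 9 says what the criteria of [13] certify. It does not assert that they recover a planted number of clusters.

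## A Proofs of lemmas 1–4

**Proof of lemma 1** Ky Fan's principle ([4]; lemma 4 of [13]) states that orthonormal $\psi_1,\dots,\psi_m$ satisfy

$$\sum_{k\le m}\langle\psi_k,L\psi_k\rangle\ge\mu_1+\dots+\mu_m. \tag{3}$$

The same holds if their Gram matrix $\Gamma$ satisfies $\Gamma\succeq I$. Indeed, write $[\psi_1\cdots\psi_m]=U\Gamma^{1/2}$, where $U$ has orthonormal columns. Since $U^*LU\succeq0$, the left side of (3) is $\operatorname{tr}(\Gamma U^*LU)\ge\operatorname{tr}(U^*LU)$.

On piecewise constant functions, $\Pi L$ acts as $I-\hat P$, whose trace is $MNCut(\Delta)$. Let $\phi_1,\dots,\phi_K$ be an orthonormal eigenbasis for this action, with $\phi_K$ belonging to $\hat\mu$.

(a) The number $\hat q_a$ is the Rayleigh quotient of $1_a$, so $\hat q_a\le\hat\mu$. Applying (3) to $\phi_1,\dots,\phi_{K-1}$ gives $MNCut(\Delta)-\hat\mu\ge l(K)-\mu_K$.

(b) Let $w$ be centered with $\|w\|=1$. Applying (3) to $\phi_1,\dots,\phi_K,w$ gives $\langle w,Lw\rangle\ge\mu_{K+1}-\gamma$. Applying it to $\phi_1,\dots,\phi_{K-1},w$ gives $\langle w,Lw\rangle\ge\hat\mu-\gamma$.

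(c) For centered $w_1,\dots,w_K$, the functions $\psi_b=1_b/\sqrt{\hat\pi_b}+w_b$ have Gram matrix $\succeq I$. Also $\langle1_b,Lw_b\rangle=-\langle r_b,w_b\rangle$. So (3) gives

$$\sum_b\Big(2\langle r_b,w_b\rangle/\sqrt{\hat\pi_b}-\langle w_b,Lw_b\rangle\Big)\le\gamma .$$

Let $\gamma_b\ge0$ be the supremum of the $b$-th term. The $w_b$ vary independently, so $\sum_b\gamma_b\le\gamma$. For centered $w$, the quadratic $t^2\langle w,Lw\rangle-2t\langle r_b,w\rangle/\sqrt{\hat\pi_b}+\gamma_b$ is nonnegative for all real $t$. Its discriminant gives (c). Q.E.D.

**Proof of lemma 2** Let $H_t$ be the law of a sequence that follows $Y$ up to time $t$ and then moves by $\hat P$ up to time $T$. Then $H_0$ is the law of $Z$ and $H_T$ is the law of $Y$. The distance between $H_t$ and $H_{t+1}$ is

$$\sum_b\tfrac12E\big|Pr[Y_{t+1}=b\mid Y_0,\dots,Y_t]-\hat P_{Y_tb}\big|=\sum_b\tfrac12E\big|E[r_b(X_t)\mid Y_0,\dots,Y_t]\big| .$$

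Because $r_b$ has mean zero, the $b$-th term is the maximum of $E[r_b(X_t)F(Y_t,\dots,Y_0)]$ over $0\le F\le1$. By reversibility this expectation equals

$$E[r_b(X_0)F(Y_0,\dots,Y_t)]=\langle r_b,u\rangle=\langle r_b,u-\Pi u\rangle,$$

where $u$ is the prediction defined by $F$. Summing over $t<T$ proves the lemma.

Bounding the $b$-th term by $\frac12E|r_b(X_t)|$ instead gives the first inequality of (1). The second follows from $\frac12\sum_b|r_b|\le(1-P1_a)+\hat q_a$ on $C_a$. Q.E.D.

**Proof of lemma 3** By diagonalizing $A$, we may assume that it is a scalar $\lambda\in[0,1]$. Cauchy–Schwarz gives

$$(1-\lambda)\Big(\sum_s\lambda^sh_s\Big)^2\le\Big((1-\lambda)\sum_s\lambda^{2\lceil s/2\rceil}\Big)\sum_s(\lambda^{\lfloor s/2\rfloor}h_s)^2 .$$

The first factor on the right is at most $(1-\lambda)\sum_{s<t}\lambda^s\le1$. Q.E.D.

**Proof of lemma 4** The matrix $\tilde R_{ab}=\sqrt{\hat\pi_a/\hat\pi_b}\,R_{ab}$ is symmetric, and $0\preceq\tilde R\preceq I$. Let $\Lambda$ be its diagonal part, which is also that of $R$. A zero diagonal entry in a PSD matrix forces a zero row, so $\Lambda\succ0$.

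Hence $I-\tilde R+\Lambda\succ0$. By Perron–Frobenius, the nonnegative matrix $R-\Lambda$ has spectral radius less than 1. The matrix $G=\sum_{t\ge0}(R-\Lambda)^t$ is therefore finite, and it is similar to $\tilde G=(I-\tilde R+\Lambda)^{-1}$.

For $z\in\mathbb R^K$ we have

$$z^\top\tilde Gz=\max_y\Big\{\big[2z^\top(I-\tilde R)y-y^\top(I-\tilde R)y\big]+\big[2z^\top\tilde Ry-y^\top\Lambda y\big]\Big\}.$$

Maximizing the two brackets separately shows that $\tilde G\preceq I-\tilde R+\tilde R\Lambda^{-1}\tilde R$. Since $\tilde R^2\preceq\tilde R$,

$$\operatorname{tr}G\le K+\sum_b(\tilde R^2)_{bb}/\tilde R_{bb}\le2K .$$

Now $G_{ab}$ is the expected number of visits to $b$ by the killed chain with transition matrix $R-\Lambda$, started at $a$. Thus $G_{ab}\le G_{bb}$, and the vector $\tau=G\mathbf 1$ has entries in $[1,2K]$. It satisfies $(R-\Lambda)\tau=\tau-\mathbf 1$. For $\xi=2K\mathbf 1+\tau$ we conclude that

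$$(R-\Lambda)\xi\le\xi-\mathbf 1\le\Big(1-\frac1{4K}\Big)\xi .$$

Q.E.D.

## B Proofs of theorem 5 and corollary 6

Write $P=Q+N$, where $Q$ keeps the entries inside the clusters and $N$ keeps those between clusters. Both are self-adjoint and have nonnegative entries. Since $P$ is PSD, the spectrum of $Q$ lies in $[0,1]$.

Let $q=N1=(I-Q)1$ be the exit probability from each point. Then $\langle1,q\rangle=J$, and $q=\hat q_a-r_a$ on $C_a$. We use the identities

$$\langle f,Lf\rangle=\tfrac12\sum_{i,j}\pi_i(Q_{ij}+N_{ij})(f_i-f_j)^2,\qquad \langle f,(I-Q)f\rangle=\tfrac12\sum_{i,j}\pi_iQ_{ij}(f_i-f_j)^2+\langle q,f^2\rangle. \tag{4}$$

### B.1 The bound $2\sqrt{J\gamma}$

Let $u$ be the prediction of horizon $t$ defined by $F$. Let $v=u-F(a,\dots,a)$ on each $C_a$. Splitting according to the time $s+1$ of the first label change gives $v=\sum_{s<t}Q^sh_s$, where for $i\in C_a$

$$h_s(i)=\sum_jN_{ij}\Big(E\big[F(\underbrace{a,\dots,a}_{s+1},Y_0,\dots,Y_{t-s-1})\,\big|\,X_0=j\big]-F(a,\dots,a)\Big).$$

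In particular $|h_s|\le q$. Lemma 3 and the nonnegativity of the entries of $Q$ give

$$\langle v,(I-Q)v\rangle\le2\sum_{k\ge0}\|Q^k(I-Q)1\|^2\le2\langle1,(I-Q)1\rangle=2J .$$

The second inequality uses $\sum_k\lambda^{2k}(1-\lambda)^2\le1-\lambda$ for $\lambda\in[0,1]$.

The function $w=u-\Pi u$ differs from $v$ by a constant on each cluster. In the expression (4) for $\langle w,Lw\rangle$, the terms with $Q$ therefore sum to at most $2J$. The terms with $N$ also sum to at most $2J$, because $|w|\le1$. Hence $\langle w,Lw\rangle\le4J$ for all $w\in W$. By lemmas 1(c) and 2 and Cauchy–Schwarz,

$$mem(\Delta)\le\sum_b\sqrt{4J\hat\pi_b\gamma_b}\le2\sqrt{J\gamma}.$$

### B.2 The bound $1800M\gamma$

By B.1 we may assume $\gamma>0$ and $J>0$. Then $0<\theta\le1$, and $\hat q_a\le\theta$ for all $a$. For vectors indexed by the clusters, $|\cdot|$ denotes the Euclidean norm.

**Step 1: an energy norm.** Put $A=(1-\theta)Q$, and define the dual norms

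$$\|f\|_+^2=\langle f,(I-A)f\rangle,\qquad\|f\|_-^2=\langle f,(I-A)^{-1}f\rangle .$$

They are versions of the $H_1$ and $H_{-1}$ norms of [9]. Their squares are additive over the clusters, because $A$ is block diagonal. We have

$$\theta\|f\|^2\le\|f\|_+^2,\qquad\langle f,Lf\rangle\le2\|f\|_+^2,\qquad\|f^2\|_+\le2\|f\|_+\ \text{ if }\max_i|f_i|\le1. \tag{5}$$

The first inequality holds because $A\preceq(1-\theta)I$. For the second, (4) gives $L\preceq2(I-Q)$, and $A\preceq Q$. The third follows term by term from

$$\|f\|_+^2=\tfrac12\sum_{i,j}\pi_iA_{ij}(f_i-f_j)^2+\langle1-A1,f^2\rangle .$$

For any $f$, the centered function $w=f-\Pi f$ satisfies

$$\langle w,Lw\rangle^{1/2}\le\langle f,Lf\rangle^{1/2}+\sqrt{\hat\mu}\,\|\Pi f\|\le(1+\sqrt2)\|f\|_+ .$$

Since $\langle r_b,f\rangle=\langle r_b,w\rangle$, lemma 1(c) yields $\|r_b\|_-^2\le6\hat\pi_b\gamma_b$. Put

$$\rho_{ab}=\|r_b1_a\|_-,\qquad\rho_a=\sum_b\rho_{ab},\qquad\beta=\sqrt{6\gamma}.$$

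By Cauchy–Schwarz,

$$|\rho|^2=\sum_a\rho_a^2\le\sum_{a,b}\rho_{ab}^2/\hat\pi_b=\sum_b\|r_b\|_-^2/\hat\pi_b\le\beta^2 .$$

**Step 2: the quantities to be bounded.** Let $W_t^a=\{w1_a:w\in W_t\}$ and $W^a=\bigcup_tW_t^a$. With suprema taken over $w\in W^a$, define

$$x_a=\sup\|w\|,\qquad e_a=\sup\|w\|_+,\qquad\kappa_{ab}=\sup\langle P1_b,w^2\rangle\quad(b\ne a).$$

All of these are finite. Predictions take values in $[0,1]$, so $x_a^2\le\hat\pi_a/4$ and $|x|^2\le1/4$. Lemma 2 gives

$$mem(\Delta)\le\sum_{a,b}\rho_{ab}e_a\le\beta|e|. \tag{6}$$

Using $P1_b=\hat P_{ab}+r_b$ on $C_a$ and the third inequality of (5), we get

$$\kappa_{ab}\le\hat P_{ab}x_a^2+2\rho_{ab}e_a. \tag{7}$$

Put $out_a^2=\sum_{b\ne a}\kappa_{ab}$ and $in_a^2=\sum_{b\ne a}\kappa_{ba}$. Summing (7) gives

$$|out|^2=|in|^2\le\theta|x|^2+2\beta|e|. \tag{8}$$

**Step 3: one step of the walk.** On $C_a$, a prediction of horizon $t+1$ equals $Pu'$, where $u'$ is the prediction of horizon $t$ defined by $F(a,\cdot)$. Write $u'=\sum_b(c_b1_b+w_b)$ with $c_b\in[0,1]$ and $w_b\in W_t^b$, and let $z=\sum_{b\ne a}w_b$. After centering, we find that every $w\in W^a_{t+1}$ has the form

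$$w=Qw_a+1_aNz+\sum_bc_br_b1_a-\zeta1_a, \tag{9}$$

where $\zeta$ is the mean of $Qw_a+Nz$ on $C_a$. Here $z$ takes values in $[-1,1]$, vanishes on $C_a$, and satisfies $\langle P1_a,z^2\rangle\le in_a^2$.

Since $w_a$ is centered, $\hat\pi_a\zeta=-\langle q,w_a\rangle+\langle P1_a,z\rangle$. Moreover $\langle q,w_a^2\rangle\le out_a^2$, and

$$\langle q,1_a\rangle=\langle P1_a,1-1_a\rangle=\hat\pi_a\hat q_a\le\hat\pi_a\theta .$$

Cauchy–Schwarz therefore gives

$$\|\zeta1_a\|\le\sqrt\theta\,(out_a+in_a). \tag{10}$$

**Step 4: bounding $x$ in terms of $e$.** We first choose weights $\alpha_{ab}\in[\frac12,2]$ with $\alpha_{ab}\alpha_{ba}=1$ and

$$\sum_{b\ne a}\alpha_{ab}\hat P_{ab}\le(1-1/M)\theta+\gamma\quad\text{for all }a. \tag{11}$$

If $M=1/g$, take $\alpha_{ab}=1$. Lemma 1(a) gives $\hat q_a\le\mu_K+\gamma\le(1-g)\theta+\gamma$, as required.

If $M=4K$, let $R=I-(I-\hat P)/\theta$. This matrix is stochastic and reversible, and its eigenvalues are nonnegative because $\theta\ge\hat\mu$. Take $\alpha_{ab}=\xi_b/\xi_a$, with $\xi$ from lemma 4.

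Now take the inner product of (9) with $w$:

$$\|w\|^2=\langle w,Pw_a\rangle+\sum_{b\ne a}\langle w,Pw_b\rangle+\sum_bc_b\langle r_b1_a,w\rangle .$$

The first term is at most $(1-\theta+\gamma)x_a^2$, by Cauchy–Schwarz for the PSD form $P$ and lemma 1(b). The last sum is at most $\rho_ae_a$. For the middle terms, the inequality $2w(i)w_b(j)\le\alpha_{ab}w(i)^2+\alpha_{ba}w_b(j)^2$ gives

$$\langle w,Pw_b\rangle\le\tfrac12(\alpha_{ab}\kappa_{ab}+\alpha_{ba}\kappa_{ba}).$$

Take the supremum over $w$, sum over $a$, and apply (7) and (11). The result is

$$(\theta-\gamma)|x|^2\le\sum_a\sum_{b\ne a}\alpha_{ab}\kappa_{ab}+\beta|e|\le\big((1-1/M)\theta+\gamma\big)|x|^2+5\beta|e| .$$

Since $2\gamma|x|^2\le\beta^2/12$, this says that $\theta|x|^2\le M(5\beta|e|+\beta^2/12)$. Together with (8) and $M\ge1$, it shows that

$$\sqrt\theta\,|x|,\ |in|,\ |out|\ \le\ B,\qquad\text{where }B^2=7M\beta|e|+M\beta^2/12. \tag{12}$$

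**Step 5: bounding $e$ in terms of $x$.** Let $w\in W_t^a$. In (9), write $Qw_a=Aw_a+\theta Qw_a$, and expand the $w_a$ in the first term by (9) again. Continue until the horizon is 0. This gives

$$w=\sum_{s<t}A^s(f_s+m_s+n_s),$$

where

$$f_s=\sum_bc_{s,b}r_b1_a,\qquad m_s=\theta Qw_{s,a}-\zeta_s1_a,\qquad n_s=1_aNz_s ,$$

and $c_{s,b},w_{s,a},\zeta_s,z_s$ have the properties listed in step 3. We estimate the three sums separately.

*The sum of the $f_s$.* For an eigenvalue $\lambda$ of $A$ we have $0\le\sum_sc_{s,b}\lambda^s\le1/(1-\lambda)$. Hence $\|\sum_sc_{s,b}A^s(r_b1_a)\|_+\le\rho_{ab}$, and

$$\Big\|\sum_sA^sf_s\Big\|_+\le\rho_a .$$

*The sum of the $m_s$.* By (10), $\|m_s\|\le\sqrt\theta\,(\sqrt\theta\,x_a+out_a+in_a)$. We also have $\|A\|\le1-\theta$ and $\sum_s(1-\theta)^{2\lfloor s/2\rfloor}\le2/\theta$. Lemma 3 gives

$$\Big\|\sum_sA^sm_s\Big\|_+\le\sqrt2\,\big(\sqrt\theta\,x_a+out_a+in_a\big).$$

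*The sum of the $n_s$.* Fix $s$ and let $k=\lfloor s/2\rfloor$. The operator $\Phi f=A^k(1_aNf)$ has nonnegative entries. Put $y=\Phi|z_s|$, so that $|A^kn_s|\le y$ pointwise, and put $\eta_k=A^k(r_a1_a)$. Since $q=\hat q_a-r_a$ on $C_a$,

$$\Phi1=A^k(q1_a)\le\theta(1-\theta)^k+|\eta_k| .$$

Also $\Phi(z_s^2)\le y$, because $z_s$ takes values in $[-1,1]$. Pointwise Cauchy–Schwarz now gives

$$y^2\le(\Phi1)\,\Phi(z_s^2)\le\theta(1-\theta)^k\Phi(z_s^2)+|\eta_k|\,y,$$

and therefore

$$y^2\le2\theta(1-\theta)^k\Phi(z_s^2)+\eta_k^2 .$$

Moreover $\langle1,\Phi(z_s^2)\rangle\le(1-\theta)^k\langle P1_a,z_s^2\rangle\le(1-\theta)^k\,in_a^2$. Thus

$$\|A^kn_s\|^2\le2\theta(1-\theta)^{2k}\,in_a^2+\|\eta_k\|^2 .$$

Each $k$ arises from at most two values of $s$. We have $\sum_k\theta(1-\theta)^{2k}\le1$, and $\sum_k\|\eta_k\|^2\le\rho_{aa}^2$ because $(I-A^2)^{-1}\preceq(I-A)^{-1}$. By lemma 3,

$$\Big\|\sum_sA^sn_s\Big\|_+\le\big(4\,in_a^2+2\rho_{aa}^2\big)^{1/2}\le2\,in_a+\sqrt2\,\rho_a .$$

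Adding the three estimates and taking the supremum over $w$, we obtain

$$e_a\le(1+\sqrt2)\rho_a+\sqrt{2\theta}\,x_a+\sqrt2\,out_a+(2+\sqrt2)\,in_a. \tag{13}$$

**Step 6: conclusion.** By (12) and (13),

$$|e|\le(1+\sqrt2)\beta+(2+3\sqrt2)B .$$

Suppose that $|e|>300M\beta$. Then $\beta<|e|/300$ and $B<0.153|e|$. The right side is then less than $(0.009+0.956)|e|$, a contradiction. So $|e|\le300M\beta$, and (6) gives

$$mem(\Delta)\le300M\beta^2=1800M\gamma .$$

Q.E.D.

### B.3 Proof of corollary 6

For $\delta>0$, the matrix $e^{-\delta L}$ is stochastic, reversible with respect to $\pi$, and has positive eigenvalues. So theorem 5 applies to it. As $\delta\to0$, its gap is $\delta\gamma+O(\delta^2)$, its frequency of label changes is $\delta J+O(\delta^2)$, and its relative eigengap tends to $g$. Its aggregated matrix is $I+\delta(\hat P-I)+O(\delta^2)$.

Fix finitely many times in $[0,T]$ that are dyadic multiples of $T$. Apply theorem 5 with $\delta=T/2^j$ and $2^j$ steps, and let $j\to\infty$. The law of the aggregated chain at the fixed times converges to that of $Z$. The claimed bound therefore holds for every event that depends only on these times.

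Such events form an algebra that generates the $\sigma$-field of right-continuous paths. Hence the bound holds for all events. Q.E.D.

## C Proofs of theorems 7 and 8

**Proof of theorem 7** Let $K=2m$. The points are the triples $(\sigma,k,s)$ with $\sigma,s\in\{\pm1\}$ and $k\in\{1,\dots,m\}$. The label of a point is $(\sigma,k)$. At each step the walk makes at most one of the following moves, and otherwise stays in place.

- Move 1, with probability $\epsilon$: redraw $k$ uniformly and flip $s$.
- Move 2, with probability $\epsilon p$: redraw $k$ uniformly, and flip $\sigma$ if $s=+1$.
- Move 3, with probability $\epsilon h$: flip $s$.

The matrix $S=P$ is symmetric with diagonal entries at least $1/2$, so it is PSD and $\pi$ is uniform. The chain $Z$ makes the same moves on $(\sigma,k)$, except that move 2 flips $\sigma$ according to a fair coin.

*The parameters.* The matrix $L/\epsilon$ has three complementary invariant subspaces.

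- On functions with mean zero in $k$, its eigenvalues are $1+p$ and $1+p+2h$, each with multiplicity $2m-2$.
- On functions of $s$ alone, they are $0$ and $2+2h$.
- On functions $\sigma f(s)$, they are $1+h+p\pm\sqrt{(1+h)^2+p^2}$.

The eigenvalues of $(I-\hat P)/\epsilon$ are $0$, $p$, and $1+p$ with multiplicity $2m-2$. Hence

$$\gamma=\frac{\epsilon p^2}{\sqrt{(1+h)^2+p^2}+1+h},\qquad g=\frac{2h}{1+p+2h},\qquad J=\epsilon\,\frac{p+(2m-2)(1+p)}{2m}.$$

These lie in the stated ranges.

*The test.* Put $\delta=p+h+1/m\le5/2$ and $T=\lfloor1/(20\epsilon\delta)\rfloor\ge2$. Consider the event that, during $T$ steps, $\sigma$ changes exactly twice and $k$ changes an even number of times strictly between these two steps.

Generate $Y$ and $Z$ from the same sequence of moves and values of $k$, and condition on this sequence. If move 2 occurs fewer than twice, the event is impossible for both processes. Call the sequence *good* if move 2 occurs exactly twice, move 3 never occurs, and every move 1 changes $k$. Call it *bad* if move 2 occurs at least twice and the sequence is not good.

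For a good sequence, count the moves of type 1 between the two moves of type 2. If the count is odd, the event is impossible for both processes. If it is even, $s$ has the same uniformly distributed value at the two moves of type 2. The event then has probability $1/2$ for $Y$ and $1/4$ for $Z$.

Let $\nu=\binom T2(\epsilon p)^2$. Given that move 2 occurs at two specified steps, the sequence fails to be good with probability at most $T\epsilon\delta\le1/20$. The count above is binomial with success probability $\epsilon\le1/2$, so it is even with probability at least $1/2$. Summing over the pairs of steps,

$$Pr[\text{good with even count}]\ge\tfrac9{20}\nu,\qquad Pr[\text{bad}]\le\tfrac1{20}\nu .$$

It follows that $d(T)\ge\frac14\cdot\frac9{20}\nu-\frac1{20}\nu=\nu/16$. Since $T-1\ge1/(60\epsilon\delta)$,

$$mem(\Delta)\ge\frac{\epsilon p^2}{1920\,\delta}\ge\frac1{5760}\min\{\epsilon p,\ \epsilon p^2/h,\ \epsilon p^2m\}.$$

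Finally, $\sqrt{J\gamma}\le\epsilon p$ and $M\gamma\le\epsilon p^2\min\{4m,1/h\}$. Therefore $mem(\Delta)\ge\min\{\sqrt{J\gamma},M\gamma\}/23040$. Q.E.D.

**Proof of theorem 8** The upper bound is part of theorem 5. For the lower bound, put $\delta=eig(K)$ and $T=\lfloor1/\mu_{K+1}\rfloor+1\ge2$.

The statistic $\mathbf 1[y_0=y_T]/\hat\pi_{y_0}$ takes values in $[0,1/\hat\pi_{\min}]$. Comparing its expectations under $Y$ and $Z$ gives

$$d(T)\ge\hat\pi_{\min}\big(\operatorname{tr}(\Pi P^T)-\operatorname{tr}\hat P^T\big), \tag{14}$$

where $T$ is an exponent.

Let $v^1,\dots,v^n$ be orthonormal eigenvectors of $P$, and put $\omega_j=\|\Pi v^j\|^2$. Then $0\le\omega_j\le1$ and $\sum_j\omega_j=K$. With $\Omega=\sum_{j>K}(\lambda_K-\lambda_j)\omega_j$, we have

$$\gamma=\sum_{j\le K}(\lambda_j-\lambda_K)(1-\omega_j)+\Omega\le\mu_K\sum_{j>K}\omega_j+\Omega\le\Big(\frac{\mu_K}\delta+1\Big)\Omega=\frac\Omega g. \tag{15}$$

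Define

$$\psi(\lambda)=\int_{\lambda_{K+1}}^{\lambda_K-\delta/2}\max\{y-\lambda,0\}\,dy .$$

This function vanishes for $\lambda\ge\lambda_K-\delta/2$. By lemma 1(a) and $\gamma\le\delta/2$, it therefore vanishes on the spectrum of $\hat P$. For $\lambda\le\lambda_{K+1}$,

$$\psi(\lambda)=\frac\delta2\Big(\lambda_{K+1}-\lambda+\frac\delta4\Big)\ge\frac\delta8(\lambda_K-\lambda).$$

Let $c=T(T-1)\lambda_{K+1}^{T-2}$, with $0^0=1$. The function $\psi$ is continuously differentiable, with second derivative 1 inside the interval of integration and 0 outside it. Hence $f(\lambda)=\lambda^T-c\psi(\lambda)$ is convex on $[0,1]$.

Jensen's inequality gives $\langle\phi_k,f(P)\phi_k\rangle\ge f(\langle\phi_k,P\phi_k\rangle)$ for the basis $\phi_k$ in the proof of lemma 1. Summing over $k$, we get $\operatorname{tr}(\Pi f(P))\ge\operatorname{tr}f(\hat P)$. With (15), this yields

$$\operatorname{tr}(\Pi P^T)-\operatorname{tr}\hat P^T\ge c\sum_j\psi(\lambda_j)\omega_j\ge\frac{c\,\delta\,\Omega}8\ge\frac{c\,\delta\,g\gamma}8 .$$

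Finally, $T-1\ge1/(2\mu_{K+1})$. Also $\lambda_{K+1}^{T-2}\ge\exp(-1)$, because $(1-\mu)^{1/\mu-1}\ge\exp(-1)$ for $0<\mu\le1$. Thus $c\,\delta/8\ge Tg/44$, and (14) gives $d(T)/T\ge\hat\pi_{\min}g^2\gamma/44$. Q.E.D.
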